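# Grokking on Finite Groups as a Cascade of First Order Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking has been described as a first order phase transition in the posterior of a two layer network. For algebraic tasks, this description rests on a mean-field approximation, treats only addition modulo a prime with the whole table given, and uses a regularizer written in the Fourier basis of the task. We prove a phase diagram for the exact posterior on every finite group of order $P$, trained on $n\gg P\log P$ random table entries. The activation is Lipschitz, and the hidden weights have an independent bounded prior that knows nothing about the group. One concave maximization, with a variable for each irreducible representation, determines the training and test outputs. Representations of dimension $d$ are learned when an effective interaction reaches order $\sqrt d$. The sensitivity of a neuron to any normal subgroup sets in discontinuously, which can produce arbitrarily many successive transitions.

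## 1 Introduction

A network that completes the multiplication table of a group from a few entries must find the structure of the group in its data. Trained networks do this, and they often pass abruptly from memorization to generalization as time or sample size grows (Power et al., 2022; Gromov, 2023). This behavior is called Grokking.

Rubin, Seroussi and Ringel (2024), henceforth RSR, proposed an equilibrium explanation with three phases. At first no neuron is specialized (GFL). Next, specialized and unspecialized neurons coexist (GMFL-I). Finally, all neurons specialize (GMFL-II). Their derivation for modular addition decouples the layers approximately and presents the whole table, so it has no test set. It needs prime order, which leaves a single mode in the discrepancy between output and target. Its regularizer is diagonal in the basis that the network is meant to discover. They conjecture that such transitions underlie Grokking on finite data.

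Here we remove these restrictions and prove the equilibrium form of that conjecture for group multiplication.

- We determine the training and test outputs of the finite-width posterior on every finite group. The sample size is optimal up to a logarithm.
- We show that the neurons form a mixture over the global minima of a one-neuron action, and we compute how much each representation contributes to the specialized part.
- We attach a first order transition to each normal subgroup, locate it up to constants, and characterize the families of groups that can be learned at bounded interaction.
- For the regularizer and scaling of RSR, we prove the predicted transition and correct its location. We also show that GMFL-II is never reached in that scaling.

**Prior works.** Varma et al. (2023) explain a critical sample size by competition between memorizing and generalizing circuits. For modular addition, Mohamadi et al. (2024) show that permutation-equivariant kernels need a constant fraction of the table. For networks with bounded weights, they prove upper bounds of $\tilde O(P^{5/3})$ pairs in classification and $\tilde O(P^2)$ triples in regression. Tian (2025) shows that order $d^2P\log P$ samples preserve the local maxima of a one-neuron energy, which is essentially our $Q(g)$. He et al. (2026) analyze the emergence of representations when training on the full table, and Stander et al. (2024) observe coset structure empirically. Baglioni et al. (2026) obtain a cascade of condensation transitions for Gaussian teachers by the replica method. Shang et al. (2026) prove low-temperature concentration of neurons in Gaussian index models. To our knowledge, no earlier work determines the posterior for a partially observed group table.

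Several of our tools are borrowed. The kernel form of the mean-field equations appears in Seroussi et al. (2023) and Takakura and Suzuki (2024). Inequality (B1) is the quasirandomness bound of Gowers (2008). Lemma 1 is a nonlinear large deviation estimate in the spirit of Chatterjee and Dembo (2016). Lemma 3 is a standard entropy comparison (see Nitanda, 2024). Aminian et al. (2024) use the symmetrized relative entropy between minimizers on neighboring samples, which we sharpen to an exact constant in App. E.

## 2 Models

### 2.1 Group multiplication

Let $G$ be a group of order $P$. An input is a pair $x=(i,j)\in G^2$, with target $y(x)=e_{ij}-P^{-1}\mathbf 1\in\mathbb R^G$. The network is
$$f(x)=\frac{\sigma_a}{\sqrt N}\sum_{\ell=1}^N a_\ell\,\phi_{w_\ell}(x),\qquad \phi_w(i,j)=\phi(u_i+v_j),\qquad w=(u,v).$$
Under the prior the neurons are independent, $a_\ell$ is standard Gaussian in $\mathbb R^G$, and the $2P$ entries of $w_\ell$ are independent with law $\nu$. We denote the law of one neuron by $\mu_0$ and its expectation by $\mathbb E_0$.

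We assume that $\nu$ has compact support and that $\phi$ is Lipschitz on bounded intervals. Write
$$\phi(u+v)=\phi_1(u)+\phi_2(v)+\chi(u,v),$$
where $\chi$ has $\nu$-mean zero in each variable. We assume $\kappa:=\iint\chi^2\,d\nu\,d\nu>0$. Examples are the square, ReLU and erf activations with a truncated centered Gaussian prior.

### 2.2 Training

Each pair belongs to the training set $S$ independently with probability $\rho$. Put $n=\rho P^2$ and $D=n/P$. The posterior, which is the equilibrium law of Langevin training, has density proportional to
$$\exp\Big(-\frac1{2\sigma^2}\sum_{x\in S}|f(x)-y(x)|^2\Big)$$
with respect to the prior. We use the norms
$$\|f\|_S^2=\frac1n\sum_{x\in S}|f(x)|^2,\qquad \|f\|_{S^c}^2=\frac1{P^2-n}\sum_{x\notin S}|f(x)|^2,$$
and the associated inner products.

### 2.3 Derivation overview

The order parameter of a neuron is
$$g(w)=\frac1P\sum_{x\in G^2}y(x)\phi_w(x)\in\mathbb R^G,\qquad Q(g)=\frac{|g|^2}{P}.$$
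Under the prior, $Q(g)\approx\kappa/P$.

A *profile* is a family of probability measures $(\alpha_i,\beta_j)_{i,j\in G}$. Let $\bar g$ be the mean of $g$ when $u_i\sim\alpha_i$ and $v_j\sim\beta_j$ independently, and put
$$I=\frac1P\sum_i \mathrm{KL}(\alpha_i\|\nu)+\frac1P\sum_j\mathrm{KL}(\beta_j\|\nu).$$
For a linear operator $T$, define
$$\Psi(T)=\max_{\text{profiles}}\Big\{\tfrac12Q(T\bar g)-I\Big\}\ \ge 0. \tag{1}$$
The trivial profile $\alpha_i=\beta_j=\nu$ has value zero. Near it the gain in (1) is quartic and the cost is quadratic, which makes the transitions first order.

The proof has three stages. We compare the posterior with a convex problem for the law of one neuron. We then solve that problem by matching a trial law with an entropy inequality. Finally, a leave-one-out argument reaches the unseen pairs.

## 3 Results

### 3.1 Finite groups

**Scaling and effective interaction.** Define
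$$B=\sigma_a\sqrt N,\qquad \lambda=\frac{\sigma^2}{\sigma_a^2},\qquad \omega=\frac{\lambda}{\lambda+\kappa},\qquad s=\frac{D}{B(\lambda+\kappa)} .$$
The effective interaction $s$ is proportional to the sample size. We take any sequence of groups with $P\to\infty$, keep $\phi,\nu,s$ fixed, and assume
$$\inf B>0,\qquad \inf\lambda>0,\qquad \frac{n}{P\log P}\to\infty,\qquad \frac{N}{B^2P}\to\infty. \tag{2}$$
This allows bounded $B$. It also allows the RSR scaling $N\propto P^4$, $\sigma_a^2\propto\sigma^2\propto P^{-2}$ with $\rho$ fixed.

Below, $\mathbb E$ and $\Pr$ average over the posterior and over $S$. The set $S$ is conditioned on an event $\mathcal G$ of probability at least $1-P^{-10}$, defined in App. D.

**Symmetries.** Let $\mathcal Z$ be the space of real symmetric operators on $\mathbb R^G$ that annihilate constants and commute with left and right translations. An operator $Z\in\mathcal Z$ acts by a scalar $z_\pi=z_{\bar\pi}$ on the isotypic component of each nontrivial irreducible representation $\pi$. We write $d_\pi$ for the dimension of $\pi$, and $1$ for the identity of $\mathcal Z$. Put
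$$\tau(Z)=\frac{\operatorname{tr}Z}{P}=\sum_\pi\frac{d_\pi^2}{P}z_\pi .$$
Every diagonal entry of $Z$ equals $\tau(Z)$. Hence $\langle Ay(x),A'y(x)\rangle=\tau(AA')$ for all $A,A'\in\mathcal Z$ and all $x$.

From now on, $Z$ is the unique maximizer in the strictly concave problem
$$\mathcal F_*=\max_{Z\in\mathcal Z}\Big\{\tau\big(Z-\tfrac12Z^2\big)-\frac Bs\Psi(sZ)\Big\}. \tag{3}$$
It satisfies $0<z_\pi\le1$. We read $z_\pi$ as the unlearned fraction of $\pi$.

**Theorem I. Training and test discrepancy.** *Under (2),*
$$\mathbb E\|f-(1-\omega Z)y\|_S^2\to0 .$$
*If $\limsup\rho<1$, then for every sequence $A\in\mathcal Z$ with $\|A\|\le1$,*
$$\mathbb E\langle Ay,f\rangle_{S^c}-\tau(A(1-Z))\to0.$$
*If in addition $N/(BP)^3\to\infty$, then*
$$\mathbb E\|f-(1-Z)y\|_{S^c}^2\to0 .$$

Thus the test error is $\tau(Z^2)+o(1)$ and the training error is $\omega^2\tau(Z^2)+o(1)$. On $S$, the output is the generalizing part $(1-Z)y$ plus a memorized part $(1-\omega)Zy$.

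The operator $1-Z$ is positive semidefinite with constant diagonal, so the limiting training margin is at least $1-\omega$. When $\lambda$ is bounded, training accuracy therefore tends to one for every $s$.

The sample size cannot be lowered to $o(P)$. In that case almost all rows of the table are unseen, and the posterior mean is the same on all of them.

**Theorem II. Mixture of neurons.** *Let $\mathcal N_\varepsilon$ be the set of vectors $g$ with $Q(g-\bar g)\le\varepsilon^2$ for some profile that is $\varepsilon$-optimal in (1) at $T=sZ$. Under (2), the order parameter of a given neuron satisfies*
$$B\Pr(g\notin\mathcal N_\varepsilon)\to0\qquad\text{for every }\varepsilon>0.$$
*For every sufficiently small fixed $q_0>0$, and every $A$ as above,*
$$\frac{sB}{P}\,\mathbb E\big[\langle g,AZg\rangle;\ Q(g)\ge q_0\big]-\tau(A(1-Z))\to0. \tag{4}$$
*Up to $o(1/B)$, the specialized fraction $\Pr(Q(g)\ge q_0)$ lies between two positive constant multiples of $\tau(1-Z)/B$. It tends to one if $\liminf\Psi(sZ)>0$.*

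For a nontrivial normal subgroup $H$, let $\Pi_H$ project onto the representations that are nontrivial on $H$. Let $d(H)$ be their smallest dimension.

**Theorem III. First order transitions.** *The following hold for every $G$ and all $s,B>0$, with constants that depend only on $\phi$ and $\nu$.*

1. *There is a threshold $s_c$, with $c\,d(G)\le s_c^2\le C\,d(G)$, such that $Z=1$ exactly when $s\le s_c$.*
2. *For every $H$, each optimal profile at $T=sZ$ has either $\Pi_H\bar g=0$ or $Q(\Pi_H\bar g)\ge c\,d(H)/s^4$. If $s^2\le c\,d(H)$, then $z_\pi=1$ for every $\pi$ that is nontrivial on $H$.*
3. *For every $\pi$ and every $d\ge1$,*
$$z_\pi^2\le Cd_\pi\Big(\frac1{s^2}+\frac1{sB}\Big),\qquad \sum_{d_\pi\ge d}\frac{d_\pi^2}{P}(1-z_\pi)\le\frac{Cs^2}{d}.$$

*Under (2), the gap in part 2 also holds in the posterior: for every $\delta>0$,*
$$B\Pr\big(\delta\le Q(\Pi_Hg)\le c\,d(H)/s^4\big)\to0 .$$

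**Which groups are learned.** Let $\mathrm{Pl}$ be the Plancherel measure, which gives $\pi$ the weight $d_\pi^2/P$. Part 3 yields, for $d>1$,
$$\mathrm{Pl}(d_\pi\ge d)-\frac{Cs^2}d\ \le\ \tau(Z^2)\ \le\ \mathrm{Pl}(d_\pi\ge d)+Cd\Big(\frac1{s^2}+\frac1{sB}\Big).$$
So a large fixed $s$ can make the limiting test error arbitrarily small if and only if $d_\pi$ is tight under $\mathrm{Pl}$. This holds for abelian and dihedral groups. For symmetric groups, the test error tends to one at every fixed $s$.

**A cascade.** Take $G=G_0\times H_1\times\dots\times H_r$, where $G_0$ is abelian of growing order and $H_k=\mathrm{PSL}_2(p_k)$ for fixed primes $p_k\ge5$. Then $(p_k-1)/2\le d(H_k)\le p_k$. Let $B\to\infty$.

For $s^2\le cp_k$, nothing that is sensitive to $H_k$ is learned, and the test output depends only on the quotient $G/H_k$. For $s^2\ge Cp_k$, a nonvanishing part of the target that is sensitive to $H_k$ is learned. If $p_1$ is large and the $p_k$ grow quickly, these windows are disjoint and follow the abelian onset. This gives $r+1$ separate transitions, each with a gap in its order parameter.

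### 3.2 Modular addition

**Three phases.** Let $G=\mathbb Z_P$ with $P$ prime. Its automorphisms permute the nontrivial characters transitively, so $Z=z\cdot1$. Write $\Psi(t)=\Psi(t\cdot1)$ and $J=\Psi'(s_c+)$. By Theorem III, $s_c$ and $J$ lie between positive constants. Problem (3) becomes
$$(1-1/P)(1-z)\in B\,\partial\Psi(sz).$$

- **GFL.** For $s\le s_c$ we have $z=1$. The test output vanishes, and $o(N/B)$ neurons specialize.
- **GMFL-I.** For $0<(1-1/P)(1-s_c/s)\le BJ$ we have $z=s_c/s$. The test error is $(s_c/s)^2$, and the specialized fraction is of order $(1-s_c/s)/B$. Test accuracy tends to one as soon as $s-s_c$ is bounded away from zero.
- **GMFL-II.** Beyond this interval $\Psi(sz)>0$. Almost all neurons specialize when this value is bounded away from zero. Since $\Psi'(t)\le Ct$, this happens for small fixed $B$ and large $s$.

**The Fourier regularizer.** RSR take $\phi(t)=t^2$ and $S=\mathbb Z_P^2$. With $u_j=\sum_k\hat u_ke^{-2\pi\mathrm i kj/P}$, and likewise for $v$, their prior is proportional to
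$$\exp\Big(-P\sum_k\Big[\frac{|\hat u_k|^2+|\hat v_k|^2}2+\gamma\frac{|\hat u_k|^6+|\hat v_k|^6}6\Big]\Big).$$
This is not a product over coordinates, so we treat it separately. Set $\kappa=4$.

**Theorem IV. The transition in the RSR model.** *Let $P\to\infty$ along primes, with $N\propto P^4$, $\sigma_a^2\propto\sigma^2\propto P^{-2}$, and $s,\gamma>0$ fixed. Then*
$$\mathbb E\|f-(1-\omega z)y\|_S^2\to0,\qquad z=\min(1,s_c/s),\qquad s_c=(\gamma/3)^{1/4}.$$
*For every $\delta>0$, a given neuron has $\max_k|\hat u_k|\ge\delta$ with probability $O(1/P)$.*

The interaction used by RSR is $u=2s^2/\omega^2$. Its critical value is therefore $2\sqrt{\gamma/3}\,(1+4\sigma_a^2/\sigma^2)^2$, where the last factor accounts for memorization. Their scaling never reaches GMFL-II.

## 4 Discussion

We have determined how the posterior divides a group table between memorization and generalization. The representations of the group set the order in which it is learned. As in a liquid–vapor transition at fixed volume, the state of a single neuron jumps while the test error changes continuously.

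The results concern equilibrium. They give no bound on training time, and they do not address the cubic teacher of RSR. Theorems I–III confine the hidden weights by a bounded prior instead of a sextic penalty. For general groups, (3) is an exact characterization but not a closed formula. The last assertion of Theorem I needs more width than the RSR scaling provides, although the other assertions hold in that scaling.

# Supplementary Material

## A Standard inequalities

Constants in App. B depend only on $\phi$ and $\nu$. Elsewhere they may also depend on $s$ and on the lower bounds in (2). We write $\mathrm{KL}(\mu)=\mathrm{KL}(\mu\|\mu_0)$, and we repeatedly use
$$B\le CD\le CP,\qquad s\lambda B=\omega D,\qquad s\kappa B=(1-\omega)D .$$
Besides the inequalities of Pinsker, Bernstein and McDiarmid, we need the following.

**(A1)** The entropy inequality states that $\mathbb E_\mu X\le \mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^X$. Suppose $\mu'$ is a product and a random set $K$ contains each coordinate with probability at most $\theta$. Then the marginals satisfy $\mathbb E\,\mathrm{KL}(\mu_K\|\mu'_K)\le\theta\,\mathrm{KL}(\mu\|\mu')$ (Shearer; see Madiman and Tetali, 2010).

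**(A2)** Let $X=X_1+\dots+X_m$, with independent centered Hilbert-valued terms of norm at most $L$. Then $\mathbb Ee^{c|X|^2/(mL^2)}\le2$. With $\vartheta^2=\sup_{|e|=1}\mathbb E\langle e,X\rangle^2$, Talagrand's inequality (Bousquet, 2002) gives
$$\Pr(|X|\ge2\mathbb E|X|+r)\le e^{-c\min(r^2/\vartheta^2,\ r/L)} .$$

**(A3)** For $P\times P$ matrix summands of operator norm at most $L$, we have $\Pr(\|X\|\ge r)\le2Pe^{-cr^2/(mL^2)}$ (Tropp, 2012).

**(A4)** Let $X$ have independent centered coordinates of subgaussian norm at most $K$. Then $\log\mathbb Ee^{\langle b,X\rangle}\le CK^2|b|^2$. If $K^2\|M\|\le c$, then also
$$\log\mathbb Ee^{X^\top MX}\le\mathbb EX^\top MX+CK^4|M|_F^2$$
(Hanson–Wright; see Rudelson and Vershynin, 2013).

**(A5)** If $\rho P\ge\log P$, a $P\times P$ matrix of independent Bernoulli$(\rho)$ entries is within $C\sqrt{\rho P}$ of its mean in operator norm, with probability at least $1-P^{-11}$ (Lei and Rinaldo, 2015, Theorem 5.2).

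## B The profile problem

### B.1 Convolutions

Extend $\phi$ from the relevant interval to a periodic Lipschitz function. Its Fourier series converges absolutely. Hence $\chi(u,v)=\langle F(u),F'(v)\rangle$ for continuous, $\nu$-centered maps $F,F'$ from $\operatorname{supp}\nu$ into a real Hilbert space.

For Hilbert-valued functions on $G$, put
$$(U*V)_p=P^{-1}\sum_{ij=p}\langle U_i,V_j\rangle,\qquad Q(U)=P^{-1}\sum_i|U_i|^2 .$$
The additive terms $\phi_1,\phi_2$ do not contribute to $g$. After removing the means, we therefore have $g=F(u)*F'(v)$ and $\bar g=U*V$, where $U_i=\int F\,d\alpha_i$ and $V_j=\int F'd\beta_j$.

Let $\hat U(\pi)=P^{-1}\sum_iU_i\pi(i)$. The corresponding isotypic component has $Q(U_\pi)=d_\pi|\hat U(\pi)|_F^2$, and convolution becomes matrix multiplication. Cauchy–Schwarz gives
$$Q((U*V)_\pi)\le Q(U_\pi)Q(V_\pi)/d_\pi . \tag{B1}$$
By Pinsker's inequality and (B1),
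$$Q(U)+Q(V)\le C\min(I,1),\qquad I\ge c\sqrt{Q(\bar g)} . \tag{B2}$$

### B.2 Optimality

The entropy $I$ has weakly compact sublevel sets and $\bar g$ is weakly continuous, so the maximum in (1) is attained. The subdifferential of $\Psi$ is the convex hull of the gradients at the maximizers. Thus there is a finite mixture of optimal profiles at $T=sZ$, with average denoted by $\mathrm{av}$, such that
$$\frac{d_\pi^2}{P}(1-z_\pi)=Bs\,z_\pi\,\mathrm{av}\,Q(\bar g_\pi). \tag{B3}$$
In particular $0<z_\pi\le1$. Multiply (B3) by $sz_\pi$ and sum. Also compare with $Z=0$ in (3). This gives
$$B\,\mathrm{av}\,Q(sZ\bar g)=s\,\tau(Z(1-Z))\le\frac s4,\qquad \Psi(sZ)\le\frac s{2B}. \tag{B4}$$
An optimal profile has $Q(sZ\bar g)\ge2I$. If it is nontrivial, (B2) then forces $Q(sZ\bar g)\ge c/s^2$. Nontrivial profiles therefore have total weight at most $Cs^3/B$ in the mixture.

### B.3 Proof of Theorem III

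**Part 2.** Average a profile over the cosets of $H$. This replaces $\bar g$ by $(1-\Pi_H)\bar g$. By the chain rule and Pinsker's inequality, it lowers $I$ by at least $c[Q(\Pi_HU)+Q(\Pi_HV)]$.

Put $q=Q(\Pi_H\bar g)$. By (B1), the decrease in $I$ is at least $c\sqrt{d(H)q}$, and $q\le C/d(H)$. The gain term in (1) falls by at most $s^2q/2$. Every $\varepsilon$-optimal profile at $\|T\|\le s$ thus satisfies
$$c\sqrt{d(H)\,q}\le\tfrac12s^2q+\varepsilon. \tag{B5}$$
At $\varepsilon=0$, this says that $q=0$ or $q\ge c\,d(H)/s^4$. The second case is impossible when $s^2\le c\,d(H)$, and (B3) completes the proof.

For small $\varepsilon$, (B5) gives $q\le C\varepsilon^2$ or $q\ge c\,d(H)/s^4$. The posterior gap follows from this and Theorem II, after decreasing $c$.

**Part 3.** We first build a profile with $I\le2\log2$ and $Q(\bar g_\pi)\ge c/d_\pi$. Since $\kappa>0$, there are $\nu$-centered functions $b,b'$, bounded by one, with $\kappa'=\iint\chi(u,v)b(u)b'(v)\,d\nu\,d\nu\ne0$. For real $m,m'$ bounded by one, take
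$$\alpha_i=(1+m_ib)\nu,\qquad \beta_j=(1+m'_jb')\nu .$$
Then $I\le2\log 2$ and $Q(\bar g_\pi)=\kappa'^2d_\pi|\hat m(\pi)\hat m'(\pi)|_F^2$. It suffices to find complex $m,m'$ of modulus at most one with $|\hat m\hat m'|_F\ge c/d_\pi$, since one can then pass to real or imaginary parts.

For any vector $\xi$, averaging over unit vectors $e$ shows that some $e$ satisfies
$$P^{-1}\sum_i|\langle\xi,\pi(i)e\rangle|\ge c|\xi|/\sqrt{d_\pi}.$$
Choosing $m_i$ to cancel the phases gives $|\hat m^*\xi|\ge c|\xi|/\sqrt{d_\pi}$. Apply this to a unit vector $\xi$ to choose $m$, and then to $\hat m^*\xi$ to choose $m'$. This gives the required profile.

Consequently $cs^2z_\pi^2/d_\pi-2\log2\le\Psi(sZ)\le s/(2B)$, which is the first inequality.

For the second, (B1) and (B2) give $\sum_{d_\pi\ge d}Q(\bar g_\pi)\le CI/d$. Sum (B3) over these $\pi$ and use $B\,\mathrm{av}\,I\le s/8$, which follows from (B4).

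**Part 1.** Let $s_c=\sup\{s:\Psi(s\cdot1)=0\}$. For $s\le s_c$, the operator $Z=1$ maximizes (3). For $s>s_c$, every optimal profile at $T=s\cdot1$ has $\bar g\ne0$, so (B3) fails at $Z=1$. Part 2 with $H=G$ bounds $s_c$ from below, and the profile just constructed bounds it from above. ∎

## C One neuron under the prior

**Lemma 1.** *Fix $\delta>0$. For large $P$, all $\|T\|\le s$, and all Borel sets $E$,*
$$\frac1P\log\mathbb E_0\big[e^{|Tg|^2/2};\,g\in E\big]\le\delta+\sup\Big\{\tfrac12Q(T\bar g)-I\Big\}.$$
*The supremum is over profiles with $Q(\bar g-g)\le\delta^2$ for some $g\in E$.*

*Proof.* Fix a large $r$. For each $w$, the set $K$ of nontrivial $\pi$ with $Q(F(u)_\pi)>d_\pi/r$ satisfies $\sum_Kd_\pi\le Cr$. There are at most $(P+1)^{Cr}$ such sets.

The Fourier matrices of $F(u)$ and $F'(v)$ on $K$ have bounded size, and their entries lie in a fixed compact set. Cover their range by $O_{r,\delta}(1)$ small closed convex cells. For each $K$ and each cell, let $\mathcal A$ be the event that these matrices lie in the cell and that $Q(F(u)_\pi)\le d_\pi/r$ for all nontrivial $\pi\notin K$. These $e^{o(P)}$ events cover all $w$.

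Form a profile from the one-coordinate marginals of the prior conditioned on $\mathcal A$. Superadditivity of relative entropy gives $\mu_0(\mathcal A)\le e^{-PI}$. The conditions defining $\mathcal A$ are convex in $(F(u),F'(v))$, so $(U,V)$ also satisfies them.

By (B1), the components of $g$ and $\bar g$ outside $K$ have $Q\le C/r$. Their components in $K$ are close when the cell is small. Thus $Q(g-\bar g)$ is as small as we wish throughout $\mathcal A$. Sum over the events on which $g$ can lie in $E$. ∎

**Lemma 2.** *We have $\mathbb E_0e^{c|g|^2}\le2$. For $A\in\mathcal Z$ with $\|A\|\le C$,*
$$\mathbb E_0\big(\langle g,Ag\rangle-\kappa\tau(A)\big)^2=O(1/P).$$
*For every $M$, there is $q>0$ such that $\mathbb E_0[e^{M|g|^2};\,Q(g)<q]$ is bounded as $P\to\infty$.*

*Proof.* Write $\chi_w(i,j)=\chi(u_i,v_j)$. Given $u$, the vector $g$ is the sum of the independent centered vectors
$$X_j=P^{-1}\sum_iy(i,j)\chi_w(i,j),\qquad |X_j|\le C/\sqrt P .$$
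So (A2) gives the first claim.

Next, $\langle g,Ag\rangle=P^{-2}\sum_{x,x'}A_{xx'}\chi_w(x)\chi_w(x')$, where $A_{xx'}$ is the entry of $A$ at the labels of $x$ and $x'$. Its mean is $\kappa\tau(A)$.

View inputs as edges of the complete bipartite graph. A product of four factors $\chi_w$ has mean zero unless the edges form two doubled edges or a four-cycle. Covariances between diagonal terms need a shared vertex, and they contribute $O(1/P)$. All other terms contribute at most $C|A|_F^2/P^2=O(1/P)$, by Cauchy–Schwarz and because each label occurs once in every row and column.

For the last claim, let $L_i$ be the translation matrix $(L_ie)_j=e_{ij}$. Given $u$, the quantity $\vartheta^2$ of (A2) is at most
$$\Theta(u)=\int\Big\|P^{-1}\sum_i\chi(u_i,v)L_i\Big\|^2\nu(dv).$$
By (A3) and Jensen's inequality, $\mathbb E_0e^{cP\Theta}\le CP$. The event $\Theta>\sqrt q$ therefore contributes at most $CPe^{MqP-c\sqrt qP}$, which vanishes for small $q$.

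If $\Theta\le\sqrt q$, then (A2) gives
$$\Pr(|g|\ge C+r\mid u)\le e^{-cr^2/\sqrt q}\qquad\text{for }0\le r\le\sqrt{qP}.$$
Integrate this tail with $c/\sqrt q>4M$. ∎

## D From one neuron to the posterior

The sample defines three $P\times P$ incidence matrices: rows against columns, rows against labels, and columns against labels. Each has independent Bernoulli$(\rho)$ entries. Let $\mathcal G$ be the event that all three satisfy (A5) and that all their line sums are within $C\sqrt{D\log P}=o(D)$ of $D$. For large $P$, it has probability at least $1-P^{-10}$.

Let $Y$ be the matrix with rows $y(x)^\top$, $x\in S$, and regard $\phi_w$ and $\chi_w$ as vectors in $\mathbb R^S$. On $\mathcal G$ we have $\|Y\|^2\le2D$ and $|S|/n\to1$.

### D.1 Finite width

For a law $\mu$ of one neuron, put $f_\mu(x)=B\,\mathbb E_\mu[a\phi_w(x)]$ and
$$\mathcal F(\mu)=\frac B{sP}\mathrm{KL}(\mu)+\frac1{2\omega}\|f_\mu-y\|_S^2 .$$
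Let the $|S|\times P$ matrix $t$ minimize the smooth, coercive, convex function
$$\log\mathbb E_0e^{|t^\top\phi_w|^2/2}-\langle t,Y\rangle/B+\lambda|t|_F^2/2 .$$
Set $h(w)=t^\top\phi_w$, let $d\mu_*\propto e^{\langle a,h(w)\rangle}d\mu_0$, and write $f_*=f_{\mu_*}$. Under $\mu_*$, the conditional law of $a$ is $\mathcal N(h(w),\mathrm{Id})$. Stationarity gives
$$t=\frac{Y-f_*}{\lambda B}=\frac{(K+\lambda)^{-1}Y}B,\qquad K=\mathbb E_{\mu_*}\phi_w\phi_w^\top . \tag{D1}$$
Expanding about $\mu_*$, the linear terms cancel:
$$\mathcal F(\mu)-\mathcal F(\mu_*)=\frac B{sP}\mathrm{KL}(\mu\|\mu_*)+\frac1{2\omega}\|f_\mu-f_*\|_S^2 . \tag{D2}$$
On $\mathcal G$, equation (D1) also gives
$$\|\mathbb E_{\mu_*}hh^\top\|\le\frac{\|Y\|^2}{4\lambda B^2}\le\frac CB,\qquad \sup_w|h(w)|\le C\sqrt P. \tag{D3}$$

**Lemma 3.** *Fix $S$. Let $\bar\mu$ be the posterior law of one neuron, and let $v_*$ be the mean of $\|f-f_*\|_S^2$ under $\mu_*^{\otimes N}$. Then*
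$$\mathcal F(\bar\mu)+\frac1{2\omega}\mathbb E_{\rm post}\|f-f_{\bar\mu}\|_S^2\le\mathcal F(\mu_*)+\frac{v_*}{2\omega},\qquad \mathrm{KL}(\mathrm{post}\|\mu_*^{\otimes N})\le\frac{nv_*}{2\sigma^2}.$$

*Proof.* The posterior minimizes relative entropy to the prior plus the mean of $n\|f-y\|_S^2/(2\sigma^2)$. Its relative entropy is at least $N\,\mathrm{KL}(\bar\mu)$, and its mean output is $f_{\bar\mu}$. Compare with $\mu_*^{\otimes N}$ and multiply by $\sigma^2/(\omega n)$ to get the first inequality.

By (D1), the posterior density relative to $\mu_*^{\otimes N}$ is proportional to $e^{-n\|f-f_*\|_S^2/(2\sigma^2)}$. Jensen's inequality for the normalizing constant gives the second. ∎

On $\mathcal G$, (D3) gives $v_*\le C\sigma_a^2P$, which tends to zero by (2).

### D.2 The additive part

Let $\Gamma$ be the orthogonal projection in $\mathbb R^S$ onto functions of the form $b_i+b'_j$. Put $f^\chi_\mu(x)=B\,\mathbb E_\mu[a\chi_w(x)]$.

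**Lemma 4.** *On $\mathcal G$, we have $\|Y^\top\Gamma\|\le C$. If $\mathcal F(\mu)\le C$ and $\|A\|\le1$, then $\langle Ay,f_\mu-f_\mu^\chi\rangle_S=O(D^{-1/2})$.*

*Proof.* Normalize so that $\sum_jb'_j=0$, and let $\eta(i,j)=b_i+b'_j$. The bounds defining $\mathcal G$ give
$$|\eta|^2\ge\tfrac D2(|b|^2+|b'|^2),\qquad |Y^\top\eta|\le C\sqrt D\,(|b|+|b'|).$$
The second bound uses that centering the labels removes the means of the incidence matrices. This proves the first claim. It also shows that $|\Gamma\chi_w|^2$ is at most $C/D$ times the sum of the squared row and column sums of $\chi_w$.

Under the prior, a row sum $R_i$ satisfies $\mathbb E_0e^{cR_i^2/D}\le2$. Each coordinate of $w$ enters at most $2D$ row sums. Apply both parts of (A1), and do the same for columns. Since $\mathrm{KL}(\mu)\le CP/B$,
$$\mathbb E_\mu|\Gamma\chi_w|^2\le C(P+D\,\mathrm{KL}(\mu))\le Cn/B .$$
Also, $\bar a(w)=\mathbb E_\mu[a\mid w]$ satisfies $\mathbb E_\mu|\bar a|^2\le2\,\mathrm{KL}(\mu)$. The difference $f_\mu-f_\mu^\chi$ is additive, so
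$$n|\langle Ay,f_\mu-f^\chi_\mu\rangle_S|\le|\Gamma Y|_F\,|f_\mu|_F+B\,\|Y^\top\Gamma\|\,\mathbb E_\mu\big[|\bar a||\Gamma\chi_w|\big]\le C\sqrt{Pn}.\qquad∎$$

### D.3 A trial law

**Lemma 5.** *Uniformly on $\mathcal G$, we have $\mathcal F(\mu_*)\le\mathcal F_*+o(1)$.*

*Proof.* Draw a profile from the mixture in (B3). Relabel it by $i\mapsto h_1ih_2^{-1}$ and $j\mapsto h_2jh_3^{-1}$, with $h_1,h_2,h_3$ uniform in $G$. Draw $w$ from the profile, and independently draw $a\sim\mathcal N(sZ\bar g,\mathrm{Id})$.

By invariance, the mean of $\bar g\,\phi_w(x)$ equals $My(x)$ for an operator $M$ commuting with translations. Multiplying by $y(x)^\top/P$ and summing over $x$ shows that $M$ is the mean of $\bar g\bar g^\top$. Its eigenvalue on $\pi$ is therefore $P\,\mathrm{av}\,Q(\bar g_\pi)/d_\pi^2$. By (B3), the output of this law is $BsZMy=(1-Z)y$.

By convexity of relative entropy and (B4), its entropy term in $\mathcal F$ is at most
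$$\frac Bs\,\mathrm{av}\big[I+\tfrac12Q(sZ\bar g)\big]=\tau(Z(1-Z))-\frac Bs\Psi(sZ).$$

The trivial profile has weight $1-O(1/B)$. Replace its component by the law in which $w$ follows the prior and
$$a\mid w\sim\mathcal N\big(\tfrac sDZY^\top(\mathrm{Id}-\Gamma)\chi_w,\ \mathrm{Id}\big).$$
We have $\mathbb E_0\phi_w\chi_w^\top=\mathbb E_0\chi_w\chi_w^\top=\kappa\,\mathrm{Id}$. So this law has output $(1-\omega)(\mathrm{Id}-\Gamma)YZ$ on $S$ and entropy term $\frac12(1-\omega)\tau(Z^2)+o(1)$. The projection $\Gamma$ is negligible by Lemma 4. The missing weight is negligible because $(1-\omega)/B=O(1/D)$.

The total output is $(1-\omega Z)y+o(1)$ in $\|\cdot\|_S$, so the loss term is $\frac12\omega\tau(Z^2)+o(1)$. The three contributions sum to $\mathcal F_*+o(1)$. ∎

### D.4 A tilting estimate

Define the sampling fluctuation
$$\xi=\frac1D\sum_{x\in S}y(x)\chi_w(x)-g .$$
Fix $\varepsilon>0$ and $A\in\mathcal Z$ with $\|A\|\le1$. Fix $q_0$ small enough for Lemma 2 with $M=2s^2+8$. Let
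$$W=|\langle g,AZg\rangle-\kappa\tau(AZ)|\;\mathbb 1_{\{Q(g)<q_0,\ g\in\mathcal N_\varepsilon\}}+\frac{\varepsilon P}4\,\mathbb 1_{\{g\notin\mathcal N_\varepsilon\}} .$$
For fixed $\eta\in(0,1)$ and $|t_1|,|t_2|\le1$, put $T=(1-\eta)sZ$, $T_k=T+t_kA$, and
$$\mathcal H=\langle a,T_1g+T_2\xi\rangle-\tfrac12\big(|T_1g|^2-|Tg|^2\big)+W .$$

**Lemma 6.** *Averaged over $S\in\mathcal G$,*
$$\mathbb E\log\mathbb E_0e^{\mathcal H}\le P\Psi(sZ)+\frac\kappa2\Big(\tau(T^2)+\frac{1-\rho}\rho\tau(T_2^2)\Big)+o(P/B).$$

*Proof.* **Averaging over the sample.** Integrate out $a$ and fix $w$. Since $T_2$ annihilates constants, we may replace $\xi$ by the vector with independent centered coordinates
$$\tilde\xi_p=D^{-1}\sum_{ij=p}(\mathbb 1_S(i,j)-\rho)\chi_w(i,j).$$
Their variances sum to $V_w(1-\rho)/\rho$, where $V_w=P^{-2}\sum_{x\in G^2}\chi_w(x)^2$.

On $\mathcal G$ these coordinates are bounded by a constant. Truncate them at that constant and recenter. By Bernstein's inequality, the resulting variables have subgaussian norm $C/\sqrt D$, and the recentering is $O(e^{-cD})$. Use (A4), Cauchy–Schwarz, and the constant diagonal of $T_2^2$ to obtain
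$$\log\mathbb E_S\big[\mathbb 1_{\mathcal G}\,e^{|T_1g+T_2\xi|^2/2}\big]\le\frac{|T_1g|^2}2+\frac{C|g|^2}D+\frac{1-\rho}{2\rho}\tau(T_2^2)V_w+\frac{CP}{D^2}.$$
Note that $P/D^2=o(P/B)$.

Use Jensen's inequality to move the average over $S$ inside the logarithm. Then apply Hölder's inequality in $w$, with exponents $1+\theta$ and $1+1/\theta$ for a small fixed $\theta>0$. The variable $V_w$ has mean $\kappa$ and bounded differences $C/P$. It can therefore be replaced by $\kappa$ at a cost of $C_\theta/(\rho^2P)=o(P/B)$. It remains to bound
$$\Xi=\mathbb E_0\exp\Big[(1+\theta)\big(\tfrac12|Tg|^2+\theta|g|^2+W\big)\Big].$$

**Three regions.** On $\{g\notin\mathcal N_\varepsilon\}$, apply Lemma 1 with $\delta\le\varepsilon/8$. The profiles in the supremum are not $\varepsilon$-optimal at $sZ$. For small $\theta$, this region contributes at most $e^{P(\Psi(sZ)-\varepsilon/2)}$.

On $\{g\in\mathcal N_\varepsilon,\ Q(g)\ge q_0\}$, the profiles in Lemma 1 have $I\ge c\sqrt{q_0}$ by (B2). Moreover,
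$$\tfrac12Q(T\bar g)-I\le(1-\eta)^2(\Psi(sZ)+I)-I\le\Psi(sZ)-\eta I .$$
For small $\theta$ and $\delta$, this region contributes at most $e^{P(\Psi(sZ)-c')}$, with $c'>0$.

On the remaining region, Lemma 2 gives uniform integrability and concentration of the exponent. This region contributes at most $e^{\kappa\tau(T^2)/2+C\theta}+o(1)$.

Together, $\log\Xi\le P\Psi(sZ)+\kappa\tau(T^2)/2+C\theta+o(1)$. Since $B\le CP$, letting $\theta\to0$ after $P\to\infty$ proves the lemma. ∎

### D.5 Training outputs, test overlaps and neurons

Let $\mu$ be either $\mu_*$ or $\bar\mu$. Lemmas 3 and 5 give $\mathcal F(\mu)\le\mathcal F_*+o(1)$. Define
$$m(A)=\tfrac BP\mathbb E_\mu\langle a,Ag\rangle,\qquad \tilde m(A)=\tfrac BP\mathbb E_\mu\langle a,A\xi\rangle,\qquad k(A)=\tfrac BP\mathbb E_\mu\langle g,Ag\rangle .$$
By (A1) and Lemma 2, $k(1)\le C$. By definition and Lemma 4,
$$m(A)=P^{-2}\sum_{x\in G^2}\langle Ay(x),f_\mu(x)\rangle,\qquad m(A)+\tilde m(A)=\langle Ay,f_\mu\rangle_S+o(1). \tag{D4}$$
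Put $\zeta=(1-\eta)Z$ and $R=\|f_\mu-(1-\omega\zeta)y\|_S^2/(2\omega)$. Completing the square gives
$$\frac{\|f_\mu-y\|_S^2}{2\omega}=R+\tau(\zeta)-\langle\zeta y,f_\mu\rangle_S-\frac\omega2\tau(\zeta^2)+o(1).$$

Add $B/(sP)$ times the inequality $\mathrm{KL}(\mu)\ge\mathbb E_\mu\mathcal H-\log\mathbb E_0e^{\mathcal H}$. The terms $\langle\zeta y,f_\mu\rangle_S$ cancel by (D4). Apply Lemma 6 and use $\kappa B/(sP)=\rho(1-\omega)/s^2$. The terms that involve none of $R,W,t_1,t_2$ sum to
$$\tau(\zeta-\tfrac12\zeta^2)-\tfrac Bs\Psi(sZ)\ge\mathcal F_*-C\eta .$$
We obtain
$$\mathbb E\Big[sR+\tfrac BP\mathbb E_\mu W+t_1\big(m(A)-sk(AZ)\big)+t_2\big(\tilde m(A)-(1-\omega)(1-\rho)\tau(AZ)\big)\Big]\le C(\eta+t_1^2+t_2^2)+o(1).$$

First take $t_1=t_2=0$ and let $\eta\to0$. This gives
$$\mathbb E\|f_\mu-(1-\omega Z)y\|_S^2\to0,\qquad \tfrac BP\,\mathbb E\,\mathbb E_\mu W\to0. \tag{D5}$$
Next, take one $t_k$ small and of either sign, with $\eta=t_k^2$. The means of its coefficient must tend to zero. With (D4) and (D5), this yields
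$$s\,\mathbb Ek(AZ)=\mathbb Em(A)+o(1)=\tau(A(1-Z))+\rho(1-\omega)\tau(AZ)+o(1). \tag{D6}$$

**First two assertions of Theorem I.** The first follows from (D5) and Lemma 3. For the second, write
$$m(A)=\rho\langle Ay,f_\mu\rangle_S+(1-\rho)\langle Ay,f_\mu\rangle_{S^c}.$$
Substituting (D5) and (D6) gives
$$\mathbb E\langle Ay,f_\mu\rangle_{S^c}=\tau(A(1-Z))+o(1). \tag{D7}$$

**Theorem II.** Take $\mu=\bar\mu$. The second limit in (D5) gives $B\Pr(g\notin\mathcal N_\varepsilon)\to0$. We also have $\Pr(Q(g)\ge q_0)\le C/B$, because $k(1)\le C$.

By (D5), the neurons with $Q(g)<q_0$ therefore contribute
$$s\kappa B\tau(AZ)/P+o(1)=\rho(1-\omega)\tau(AZ)+o(1)$$
to $s\,\mathbb Ek(AZ)$. Subtracting this from (D6) proves (4).

Since $Q(g)\le C$, equation (4) with $A=1$ bounds the specialized fraction from below. Now suppose that $Q(g)\ge q_0$ and $g\in\mathcal N_\varepsilon$, with $\varepsilon$ small. The nearby profile has $\frac12Q(sZ\bar g)\ge I-\varepsilon$, so (B2) bounds $Q(Zg)$ away from zero. Equation (4) with $A=Z$ then gives the upper bound.

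Finally, if $\liminf\Psi(sZ)>0$, nearly optimal profiles have $Q(\bar g)$ bounded away from zero. By (B5) with $H=G$, they have $Q(\bar g)\ge c/s^4$. Choosing $q_0$ smaller than this finishes the proof. ∎

## E Test outputs

We prove the last assertion of Theorem I. Let $r_S=y-f_*$ be the residual, on all of $G^2$, of the minimizer for the sample $S$.

### E.1 Removing one pair

Fix $S\in\mathcal G$ and $x\in S$. Let $\mu'$ and $\mu$ be the minimizers for $S$ and $S\setminus x$. Both satisfy (D3). Put
$$\Delta=f_{\mu'}-f_\mu,\qquad \mathcal J=\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\mu\|\mu').$$
Their exponential forms and (D1) give the identity
$$\lambda B^2\mathcal J+\sum_{x'\in S\setminus x}|\Delta(x')|^2=\langle r_S(x),\Delta(x)\rangle. \tag{E1}$$

For a vector $b\in\mathbb R^{S\setminus x}$, put $\varrho=\phi_w(x)-\sum_{x'}b_{x'}\phi_w(x')$. Then
$$\Delta(x)=\sum_{x'}b_{x'}\Delta(x')+B\int a\varrho\,d(\mu'-\mu).$$
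For positive numbers, $(p-p')^2\le\frac12(p+p')(p-p')\log(p/p')$. By Cauchy–Schwarz, the integral has norm at most $\sqrt{\mathcal Jv}$, where
$$v=\sup_{|e|=1}\tfrac12(\mathbb E_\mu+\mathbb E_{\mu'})\big[\langle e,a\rangle^2\varrho^2\big]\le\tfrac12(\mathbb E_\mu+\mathbb E_{\mu'})\varrho^2+\frac{C\|\varrho\|_\infty^2}B .$$
The last inequality uses (D3). Cauchy–Schwarz and (E1) now give $|\Delta(x)|\le(|b|^2+v/\lambda)|r_S(x)|$. Hence
$$|r_{S\setminus x}(x)|\le\Lambda_x|r_S(x)|,\qquad \Lambda_x=\inf_b\big(1+|b|^2+v/\lambda\big). \tag{E2}$$
The choice $b=0$ shows that $\Lambda_x\le C$ and $\mathcal J\le C|r_S(x)|^2/B^2$.

### E.2 The sharp constant

Let $x$ be uniform in $S$, and fix an integer $L$. From $S\setminus x$, draw $L$ uniform points in the row of $x$, $L$ in its column, and $L$ without restriction. Give them the coefficients $1/L$, $1/L$ and $-1/L$, respectively.

With probability $1-o(1)$, these points share no rows or columns except the forced ones. In that case $|b|^2=3/L$ and $\|\varrho\|_\infty\le C$. The terms $\phi_1(u_i)$, $\phi_2(v_j)$ and the mean of $\phi$ cancel in $\varrho$. Orthogonality then gives $\mathbb E_0\varrho^2\le\kappa+C/L$.

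Each coordinate of $w$ enters $\varrho$ with probability at most $CL/P$. Recall that $\mathrm{KL}(\mu')\le CP/B$. By Shearer's and Pinsker's inequalities, $|\mathbb E_{\mu'}\varrho^2-\mathbb E_0\varrho^2|$ has average at most $C\sqrt{L/B}$. Also $|\mathbb E_\mu\varrho^2-\mathbb E_{\mu'}\varrho^2|\le C\sqrt{\mathcal J}$, which has average at most $C/B$.

These errors vanish after division by $\lambda$, because $\lambda\sqrt B\ge c\sqrt D$. Let $L\to\infty$ after $P\to\infty$, and recall that $1+\kappa/\lambda=1/\omega$. Uniformly on $\mathcal G$,
$$\frac1{|S|}\sum_{x\in S}(\Lambda_x-1/\omega)_+\to0 . \tag{E3}$$

### E.3 Conclusion

Under the unconditioned law of $S$,
$$\mathbb E\|r_S\|_{S^c}^2=\frac1n\,\mathbb E\sum_{x\in S}|r_{S\setminus x}(x)|^2 .$$
Equation (D1) gives the crude bound $|r_S(x)|\le CP^{3/2}$ for all $S$ and $x$. The complement of $\mathcal G$ is therefore negligible on both sides.

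By (D5), $r_S$ is close to $\omega Zy$ on $S$, and $|Zy(x)|^2=\tau(Z^2)$ for every $x$. So (E2), (E3) and the bound $\Lambda_x\le C$ give
$$\mathbb E\|r_S\|_{S^c}^2\le\tau(Z^2)+o(1).$$
By (D7) with $A=Z$, we have $\mathbb E\langle Zy,r_S\rangle_{S^c}=\tau(Z^2)+o(1)$. Expanding the square proves $\mathbb E\|r_S-Zy\|_{S^c}^2\to0$.

It remains to pass to the posterior. Under $\mu_*^{\otimes N}$, write each $a_\ell$ as $h(w_\ell)$ plus standard Gaussian noise. Apply (A2) and (D3) to the first part. Given the $w_\ell$, the second part contributes a Gaussian vector with mean squared norm at most $C\sigma_a^2P$. Hence $\exp\big(c\|f-f_*\|_{S^c}^2/(\sigma_a^2P)\big)$ has bounded mean. By (A1) and Lemma 3,
$$\mathbb E_{\rm post}\|f-f_*\|_{S^c}^2\le C\sigma_a^2P\Big(1+\frac{nP}\lambda\Big)\le\frac{C(BP)^3}N\to0.\qquad∎$$

## F The Fourier regularizer

We prove Theorem IV. Here $D=P$ and $B\propto P$. Put $X_k=|\hat u_k|^2$ and $X'_k=|\hat v_k|^2$, so that $Q(g)=4\sum_{k\ne0}X_kX'_k$.

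For $t\ge0$, let $d\mu_t\propto e^{t\langle a,g\rangle}d\mu_0$. Under $\mu_t$, the modes $1\le k\le(P-1)/2$ are independent with uniform phases. The density of $(X_k,X'_k)$ is proportional to $e^{-P\mathcal S_t}$, where
$$\mathcal S_t(X,X')=X+X'+\tfrac\gamma3(X^3+X'^3)-4t^2XX' .$$

**The fixed point.** The law $\mu_t$ is invariant under translations and dilations. As in Lemma 5, its output is $4BPt\,\mathbb E_t[XX']\,y$. It satisfies the stationarity equation (D1), and hence (D2), exactly when
$$\omega t/s+4BPt\,\mathbb E_t[XX']=1 . \tag{F1}$$
The left side increases continuously from zero to infinity. So there is a unique root $t_P$, and $t_P\le s/\omega$.

The arithmetic–geometric mean inequality gives
$$X+X'+\tfrac\gamma3(X^3+X'^3)\ge4s_c^2XX',$$
with equality at $X=X'=\sqrt{3/\gamma}$.

For $t<s_c$, we thus have $\mathcal S_t\ge(1-t^2/s_c^2)(X+X')$. Rescaling and dominated convergence give $P^2\mathbb E_t[XX']\to1$. Since $4B/P=(1-\omega)/s$, the left side of (F1) tends to $t/s$.

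For $t>s_c$, the action takes negative values, and only where $XX'$ is bounded away from zero. The left side of (F1) then diverges. Consequently $t_P\to\min(s,s_c)$, and $f_*=(1-\omega t_P/s)y$.

**Passing to the posterior.** Equation (F1) gives $\mathbb E_{t_P}[XX']=O(P^{-2})$. We have $\mathcal S_{t_P}\ge(X+X')/2$ outside a fixed compact set on which $XX'\ge c$. That set has probability $O(P^{-2})$, and the normalizing constant is at least $cP^{-2}$. Hence $\mathbb E_{t_P}X^j\le C_j/P$ for every integer $j\ge1$, and likewise for $X'$ and the zero modes.

By independence and uniformity of the phases, $Q(g)$, $u_i$ and $v_j$ have bounded moments of every fixed order. Since $\mathbb E[|a|^2\mid w]=P+t_P^2PQ(g)$, we get $v_*\le C\sigma_a^2P\to0$. The proof of Lemma 3 used no boundedness. With (D2), it gives $\mathbb E\|f-f_*\|_S^2\to0$.

The same lemma gives $\mathcal F(\bar\mu)\le\mathcal F(\mu_0)+o(1)\le C$, so $\mathrm{KL}(\bar\mu)\le CP/B=O(1)$. The event $\max_k|\hat u_k|\ge\delta$ has prior probability at most $e^{-cP}$ for large $P$. Applying (A1) to $cP$ times its indicator bounds its posterior probability by $O(1/P)$. ∎
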